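# RaSE Is Optimal: The Price of Variable Screening without Marginal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Subspace Ensemble (RaSE) method of Tian and Feng screens variables that have no marginal effect. It examines about $(p/D)^d$ random subspaces of size at most $D$, where $p$ is the number of predictors and $d$ is the detection complexity. The subspaces are drawn without looking at the data, so one might expect a cleverer method to be much faster. We prove that, in the worst case, none is. Let $D=p^\gamma$ for any $\gamma\in(0,1)$, and let $d$ be a sufficiently large constant. Under the randomized Strong Exponential Time Hypothesis, every sure screening algorithm needs time $D(p/D)^d p^{-o(1)}$, which is the time RaSE takes to write down its subspaces. The bound holds for Gaussian linear models with grouped predictors and for additive classification with scalar predictors. In both settings RaSE attains it up to a factor equal to the cost of fitting one model. The main tool is an encoding of bit strings as signal sets that has essentially optimal rate and a small monotone decoder.

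*Keywords:* Variable screening; Random subspace method; Sure screening property; Detection complexity; Computational lower bound; List recovery

## 1 Introduction

Screening replaces a difficult task, finding the few relevant predictors, by a more modest one, finding a larger set that contains them. Marginal methods do this in linear time when each signal is individually associated with the response (Fan and Lv, 2008; Fan, Feng and Song, 2011; Li, Zhong and Zhu, 2012). When $d$ signals are visible only jointly, the obvious alternative is to inspect about $p^d$ subsets.

Tian and Feng (2023) showed how to exchange output size for time. Their RaSE procedure compares random subspaces of size at most $D$, and returns $O(D)$ predictors after about $(p/D)^d$ comparisons. Retaining more variables thus lowers the base of the exponent from $p$ to $p/D$. The same principle underlies the decoder of Prange (1962). Tian and Feng also proposed learning the subspace distribution from the data, an idea developed further by Liu and Zheng (2026). The known guarantees for such schemes need extra structure, such as some signals being detectable first. This leaves a basic question. If only the detection complexity is bounded, is $(p/D)^d$ the cost of one blind sampling scheme, or the cost of screening itself?

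Existing lower bounds do not settle this. One group of results excludes polynomial-time methods when the sparsity grows with $p$ (Zhang, Wainwright and Jordan, 2014; Gao and Aragam, 2025; Lin, Mirrokni and Woodruff, 2026). In that regime the selected set may exceed the true one by a factor $2^{\log^{1-\delta}p}$ (Foster, Karloff and Thaler, 2015), or by a factor $p^{1-\delta}$ in the binary analogue (Song, 2026).

A second group treats fixed sparsity. It covers exact selection (Gupte and Vaikuntanathan, 2021) and constant-factor enlargement (Bhattacharyya et al., 2021; Gupta, Lin and Zheng, 2026). For related combinatorial problems it covers sublogarithmic factors (Karthik, Laekhanukit and Manurangsi, 2019) and factors depending on $d$ (Marx, 2013). For such small $D$, the quantities $(p/D)^d$ and $p^d$ have the same exponent. Finally, blind sampling is optimal when the criterion is a black box (Esmer et al., 2022), but a statistician can inspect the data. To our knowledge, no earlier result gives a matching exponent for unrestricted algorithms when $D$ is an arbitrary power of $p$.

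We make three contributions. First, we prove the lower bound $D(p/D)^dp^{-o(1)}$ along the whole curve $D=p^\gamma$, $0<\gamma<1$, for Gaussian linear models with grouped predictors. In the hard models the signals explain half of the variance, while any $D$ predictors that omit a signal explain almost none of it. The obstruction is therefore not tied to a particular criterion. Second, we show that learning the subspace distribution does not help in these models: any gain in coverage probability is paid for in running time. Third, we prove the same bound for additive classification with scalar predictors, where the upper and lower exponents differ by at most an absolute constant. Ordinary linear regression with scalar predictors is not covered and remains open.

Section 2 defines the problems and describes the construction. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

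## 2 Encoding a Search Problem as a Screening Problem

Fix an integer $d\ge2$ and $\gamma\in(0,1)$, and let $p\to\infty$. Put

$$D=\lfloor p^\gamma\rfloor,\qquad W=D(p/D)^d,\qquad \kappa=6\lceil\log_2d\rceil+4,\qquad m=D^\kappa .$$

A *subspace* is a subset of $\{1,\dots,p\}$. Constants may depend on $d$ and $\gamma$, and $\tilde O$ hides powers of $\log p$.

### 2.1 Two screening problems

**Definition 1 (Gaussian models).** The class $\mathcal G$ consists of the laws of $(x_1,\dots,x_p,y)$, with $x_j\in\mathbb R^m$, that satisfy the following conditions.

1. The vector $x$ is centered Gaussian, and its covariance has eigenvalues in $[p^{-4d},p^{4d}]$.
2. The response is $y=\sum_{j\in S^*}\beta_j^Tx_j+\epsilon$, where $|S^*|=d$, $\epsilon\sim N(0,1)$ is independent of $x$, and $\mathrm{Var}(y)\le3$.
3. The criterion $\mathrm{Cr}(S)=\mathrm{Var}(y\mid x_S)$ is at least $3/2$ whenever $|S|\le D$ and $S\not\supseteq S^*$.

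The subclass $\mathcal G_0$ also requires $\mathrm{Var}(\mathrm E[y\mid x_S])\le p^{-2}$ for all such $S$.

The sample criterion is $\mathrm{Cr}_n(S)=\mathrm{RSS}(S)/(n-m|S|)$, where RSS is the residual sum of squares.

**Remark 1.** Since $\mathrm{Cr}(S)=1$ for $S\supseteq S^*$, condition 3 is Tian and Feng's detectability in complexity $d$, with $\bar S_j=S^*$, $S_j^0=\emptyset$ and $\epsilon_n=1/5$ in their notation. The covariance is nonsingular, so $S^*$ is also the signal set in their model-free sense.

**Definition 2 (Additive classification).** Consider a table with $n\le D^{10}$ rows, $p$ scalar categorical predictors and labels $y_i\in\{-1,1\}$. A subspace $S$ *separates* if there are real functions $f_j$ such that

$$y_i\sum_{j\in S}f_j(x_{ij})>0\quad\text{for all } i.$$

The class $\mathcal A$ consists of the tables whose separating subspaces of size at most $D$ are exactly those containing a certain set $S^*$ of size $d$.

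A subspace separates exactly when its additive logistic deviance has infimum zero. We set $\mathrm{Cr}_n(S)=0$ in that case and $\mathrm{Cr}_n(S)=1$ otherwise. This criterion is evaluated by a linear program. In $\mathcal A$, the signal set is defined relative to this criterion.

We recall the RaSE procedure. It draws $B_1$ groups of $B_2$ independent subspaces. Each draw chooses a size uniformly from $\{1,\dots,D\}$ and then a uniform set of that size. The minimizer of $\mathrm{Cr}_n$ in each group is retained. Predictors are ranked by the proportion $\hat\eta_j$ of retained subspaces that contain $j$.

### 2.2 The tree encoding

We represent about $W$ bit strings by signal sets of size $d$, in such a way that any $D$ predictors contain only about $D$ of these sets. This is the largest possible number of strings, up to logarithmic factors, because a random $D$-set contains a fraction of order $(D/p)^d$ of any family of $d$-sets.

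Let $L=\lceil2D\log_2p\rceil$, and let $Q=2^q$ be the least power of two with $Q\ge6L$. Put

$$b=\lfloor\log_2(p/(dQ))\rfloor,\qquad \nu=bd+q.$$

Then

$$2^\nu=Wp^{o(1)}.\tag{1}$$

Identify the triples $(t,a,u)\in\{1,\dots,d\}\times\{0,1\}^b\times\{0,1\}^q$ with distinct predictors. Those with first entry $t$ form *block* $t$. Any remaining predictors are padding.

Take a binary tree with leaves $1,\dots,d$ and height $\lceil\log_2d\rceil$. A node $I$ is identified with the set of leaves below it, and its children are written $I'$ and $I''$. A *record* at $I$ is a pair $(a,u)$, where $a\in\{0,1\}^{b|I|}$ and $u\in\{0,1\}^q$. We call $u$ the *tag*. After padding with zeros, a record is an element of $\{0,1\}^\nu\cong\mathbb F_{2^\nu}$.

**Algorithm 1 (Tree encoding).**

1. Independently for each internal node $I$, draw a uniform polynomial of degree less than $L$ over $\mathbb F_{2^\nu}$. Let $h_I(z)$ be the first $q$ bits of its value at $z$.
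2. At a leaf, set $E_{\{t\}}(a,u)=\{(t,a,u)\}$.
3. At an internal node, split $a=a'a''$ according to the children, and set
$$E_I(a,u)=E_{I'}\big(a',h_I(a,u)\big)\cup E_{I''}(a'',u).$$
4. For $z\in\{0,1\}^\nu$, let $E(z)$ be the encoding of $z$ as a record at the root.

Each $E(z)$ has one predictor in each block. The *list* of a subspace $S$ at $I$ is $\mathcal L_I(S)=\{z:E_I(z)\subseteq S\}$. By construction,

$$\mathcal L_I(S)=\big\{(a'a'',u''):\ (a',u')\in\mathcal L_{I'}(S),\ (a'',u'')\in\mathcal L_{I''}(S),\ u'=h_I(a'a'',u'')\big\}.\tag{2}$$

Merging two lists of size $L$ creates $L^2$ pairs, and checking one tag reduces the number to about $L^2/Q$. The other tag is saved for a later merge. One tag per predictor therefore suffices for the whole tree.

### 2.3 A monotone decoder

Adding predictors to a regression can only improve its best fit. The decoder must be monotone in the same way.

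A *pool circuit* has binary AND and OR gates. Each input gate carries a set $P$ of predictors, called a pool, and is true on $S$ when $S\cap P\ne\emptyset$. For an ordinary Boolean circuit $C$, let $C^+$ be the monotone circuit obtained by pushing negations to the inputs and treating a bit and its negation as separate literals. This at most doubles the size and preserves the depth, where negations are not counted.

**Algorithm 2 (Monotone decoder).** The input is a Boolean circuit $\varphi$ on $\nu$ bits.

1. Run Algorithm 1. Let $s$ be the least integer with $2^s\ge2dL^2$. Draw $L$ independent uniform linear maps $\pi:\mathbb F_2^\nu\to\mathbb F_2^s$, and perform steps 2–4 for each map.
2. We build a gate $G(I,\sigma,\lambda)$ for each node $I$, each bucket $\sigma\in\mathbb F_2^s$ and each literal $\lambda$ on the bits of a record at $I$. At a leaf $t$, it is the input gate with pool
$$\{(t,a,u):\ \pi(a,u)=\sigma,\ (a,u)\text{ satisfies }\lambda\}.$$
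At every node, let $O(I,\sigma)$ be the OR of the two gates for the first bit and its negation.
3. At an internal node, let $C_{I,\sigma,\lambda}$ take records $(a',u')$ and $(a'',u'')$, form $z=(a'a'',u'')$, and test that $u'=h_I(z)$, that $\pi(z)=\sigma$ and that $z$ satisfies $\lambda$. Set
$$G(I,\sigma,\lambda)=\bigvee_{\sigma',\sigma''}\Big[O(I',\sigma')\wedge O(I'',\sigma'')\wedge C^+_{I,\sigma,\lambda}\big(G(I',\sigma',\cdot),G(I'',\sigma'',\cdot)\big)\Big].$$
4. With $R$ denoting the root, set $F_\pi=\bigvee_\sigma\big[O(R,\sigma)\wedge\varphi^+(G(R,\sigma,\cdot))\big]$.
5. Output $F=\bigwedge_\pi F_\pi$.

### 2.4 Connections with list recovery and secret sharing

Several ingredients come from earlier work. Umans (1999) obtained approximation hardness by encoding witnesses so that a small set contains few encodings. Recursive decoding along a tree is used in group testing by Ngo, Porat and Rudra (2011), and balancing list merges against filters is familiar from Wagner (2002). Simulating negation through an AND over hash functions is due to Marx (2013). Our Gaussian model is a real-valued version of the secret sharing scheme of Benaloh and Leichter (1990). Hirahara (2022) also used secret sharing to pass from monotone satisfiability to learning.

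The new point is to obtain optimal rate together with a monotone decoder whose size exponent is independent of $d$. A constant-factor loss in rate would give only $(p/D)^{cd}$ for some $c<1$. Listing all codewords would already cost as much as the lower bound we wish to prove.

## 3 Theoretical Analysis

Algorithms are randomized and run on a word RAM. For $\mathcal G$, they may draw any number of observations, at a cost of $pm$ steps each. Coordinates are rounded to $O(\log p)$ bits, with a constant of the algorithm's choosing.

### 3.1 Properties of the construction

The results in this subsection need no complexity hypothesis.

**Lemma 1 (Short lists).** With probability tending to one, $|\mathcal L_I(S)|\le L$ simultaneously for all nodes $I$ and all $S$ with $|S|\le D$. On this event, the lists of any such $S$ can be computed in time $\tilde O(D^3)$.

**Lemma 2 (Monotone decoding).** Suppose $\varphi$ has size $(\log p)^{O(1)}$ and depth $o(\log p)$. For large $p$, Algorithm 2 takes time $\tilde O(pD^9)$. Its output has at most $D^9$ gates and depth at most $\log_2m$, and every pool lies within one block. Moreover:

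(i) $F(E(z))=1$ whenever $\varphi(z)=1$.

(ii) With probability tending to one, every $S$ with $|S|\le D$ and $F(S)=1$ contains $E(z)$ for some $z$ with $\varphi(z)=1$.

We say that such a circuit *isolates* $S^*$ if $S^*$ has one predictor in each block, $F(S^*)=1$, and every accepted set of size at most $D$ contains $S^*$. If $\varphi$ has a unique solution $z^*$, Lemma 2 shows that $F$ isolates $E(z^*)$ with probability tending to one.

### 3.2 Optimality for Gaussian linear models

We begin with the upper bound. It is essentially a special case of Theorem 1 and Proposition 1 of Tian and Feng (2023). We include a direct proof.

**Proposition 1 (Cost of RaSE).** Let $B_1=\lceil\log p\rceil$ and $B_2=\lceil4(4p/D)^d\rceil$. The $2D$ predictors ranked highest by RaSE contain $S^*$ with probability tending to one, uniformly over $\mathcal G$ with $n=2mD$ and uniformly over $\mathcal A$. After the data are read, the time is $\tilde O((p/D)^d(mD)^3)$ on $\mathcal G$ and $O((p/D)^dD^C)$ on $\mathcal A$, where $C$ is an absolute constant.

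The lower bound rests on the randomized form of the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001).

**Assumption 1.** For every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

**Assumption 2.** $(1-\gamma)(d-1)>\gamma\kappa$.

**Remark 2.** Assumption 2 says that the size $pm$ of one observation is polynomially smaller than $W$. Without it, reading the data would already give the lower bound. It holds for every $\gamma<1$ once $d$ is large, and for every $d\ge2$ once $\gamma$ is small. The sample size $2mD$ is always far below the number $pm$ of scalar covariates.

**Lemma 3 (Gaussian realization).** Let Assumption 2 hold and let $p$ be large. From the circuit $F$ alone one can specify a law $\tilde P$, each draw from which takes $\tilde O(pm)$ arithmetic operations and standard normal draws. If $F$ isolates $S^*$, there is a law $P\in\mathcal G_0$ with signal set $S^*$ and $\mathrm{KL}(P\,\|\,\tilde P)\le mp^{-2d}/2$.

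**Theorem 1 (Optimality of RaSE).** Under Assumptions 1 and 2, fix any $\delta>0$. No algorithm has either of the following properties for all large $p$ and all laws in $\mathcal G_0$.

(i) It runs in time $Wp^{-\delta}$ and, with probability at least $1/2$, returns $\hat S\supseteq S^*$ with $|\hat S|\le pD^{-3/d}$.

(ii) It runs in time $T\ge pm$ and, with probability at least $\rho$, returns $\hat S\supseteq S^*$ with $|\hat S|\le D$, where $T/\rho\le Wp^{-\delta}$.

**Remark 3.** The output allowed in (i) is polynomially larger than that of RaSE. Since every set of size at most $D$ that omits a signal has $R^2\le p^{-2}$, the bound also applies to finding any $D$ predictors with appreciable explanatory power. Part (ii) concerns subspace distributions. A sampler that takes time $T$, including the time to learn from the data, cannot guarantee coverage probability $Tp^\delta/W$. This applies to iterative RaSE with any number of iterations and any update rule.

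### 3.3 Optimality for additive classification

The Gaussian construction unfolds $F$ into a formula, which explains the $\log d$ in $\kappa$. Linear inequalities can reuse gates, so classification avoids this loss.

**Lemma 4 (Additive realization).** Let $d\ge4$ and let $p$ be large. From $F$ one can construct a table in time $\tilde O(pD^{10})$. If $F$ isolates $S^*$, the table belongs to $\mathcal A$ and has signal set $S^*$.

**Theorem 2 (Scalar predictors).** Suppose $d\ge4$ and $(1-\gamma)(d-1)>10\gamma$. Under Assumption 1, for every $\delta>0$, no algorithm has property (i) of Theorem 1 for all large $p$ and all tables in $\mathcal A$.

Let $e_{\mathcal G}$ and $e_{\mathcal A}$ be the infima of the exponents $e$ for which sure screening to $2D$ predictors is possible in time $O(p^e)$ on the two classes. Proposition 1 and the two theorems give the following summary.

**Corollary 1.** Put $w=\gamma+(1-\gamma)d$. Under the respective assumptions,

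$$w\le e_{\mathcal G}\le w+\gamma(3\kappa+2),\qquad w\le e_{\mathcal A}\le w+C\gamma.$$

In particular, for every $\gamma\in(0,1)$, both $e_{\mathcal G}/d$ and $e_{\mathcal A}/d$ tend to $1-\gamma$ as $d\to\infty$.

## 4 Discussion

Detection complexity was introduced to analyze one algorithm. In the two classes studied here, it determines the leading exponent of the problem itself. Retaining $D$ variables saves a factor of about $D$ per signal, and uniform random subspaces achieve that saving.

The result is conditional on Assumption 1 and is a worst-case statement. The hard designs are strongly collinear, so the theorems do not conflict with fast methods under restricted eigenvalue or heredity conditions. The upper and lower bounds also differ by the cost of one model fit, which matters when $d$ is small.

The main open case is linear regression with $m=1$. Our Gaussian construction gives each predictor many coefficients, because it participates in the decoder for each of the $L$ maps $\pi$. We do not know whether the same exponent holds with one coefficient per predictor. An intermediate question is whether $m=D^{O(1)}$, with an exponent independent of $d$, is enough.

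## Appendix A: Proofs

There are at most $(p+1)^D$ subspaces of size at most $D$. Our choice of $L$ gives

$$(p+1)^D\,2^{-L}\to0.\tag{3}$$

### A.1 Proof of Lemma 1

Fix $S$ with $|S|\le D$. Each leaf list has at most $D\le L$ records.

Let $I$ be an internal node, and condition on the polynomials at its proper descendants. These determine both child lists and are independent of $h_I$. Suppose that both child lists have size at most $L$. Put $U(a')=\{u':(a',u')\in\mathcal L_{I'}(S)\}$. By (2),

$$X:=|\mathcal L_I(S)|=\sum_{a'}\ \sum_{(a'',u'')\in\mathcal L_{I''}(S)}\mathbf 1\{h_I(a'a'',u'')\in U(a')\}.$$

The arguments of $h_I$ in this sum are distinct. By polynomial interpolation, any $L$ of the indicators are independent. Their total mean is

$$\mu=|\mathcal L_{I'}(S)|\,|\mathcal L_{I''}(S)|/Q\le L/6.$$

Hence

$$\mathrm P(X\ge L)\le\mathrm E\binom XL\le\frac{\mu^L}{L!}\le(e/6)^L\le2^{-L}.$$

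If some list exceeds $L$, a lowest such node has two child lists of size at most $L$. A union bound over nodes and subspaces, together with (3), proves the first assertion.

To compute the lists, apply (2) from the leaves upward. Each node requires at most $L^2$ evaluations of $h_I$, and each evaluation costs $\tilde O(L)$. ∎

### A.2 Proof of Lemma 2

*Correctness.* Fix $S$ and $\pi$. We prove two statements by induction up the tree.

(a) If $z\in\mathcal L_I(S)$ satisfies $\lambda$, then $G(I,\pi(z),\lambda)$ is true on $S$.

(b) Suppose $\pi$ is injective on each of the lists of $S$. If $G(I,\sigma,\lambda)$ is true on $S$, then some $z\in\mathcal L_I(S)$ has $\pi(z)=\sigma$ and satisfies $\lambda$.

Both hold at the leaves by definition.

For (a) at an internal node, let $z'$ and $z''$ be the child records that produce $z$ in (2). Consider the term with $\sigma'=\pi(z')$ and $\sigma''=\pi(z'')$. By induction, its two $O$ gates are true, as are the gates for all literals satisfied by $z'$ and $z''$. The circuit $C_{I,\pi(z),\lambda}$ accepts $(z',z'')$. Since $C^+$ is monotone, additional true literals cannot make it reject. The term is therefore true.

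For (b), take a true term of the OR. Both of its buckets contain a record, by induction, and each contains exactly one, by injectivity. By (a) and (b) at the children, the true inputs of $C^+$ are precisely the literals satisfied by these two records. Thus $C$ accepts the pair, and (2) gives the required $z$.

Apply the same two arguments to the last step, with $\varphi$ in place of $C$. If $S$ contains $E(z)$ for a solution $z$ of $\varphi$, then $F_\pi(S)=1$ for every $\pi$. This proves (i). Conversely, if $\pi$ is injective on all the lists and $F_\pi(S)=1$, then $S$ contains the encoding of a solution.

Now condition on polynomials for which Lemma 1 holds. For a fixed $S$ with $|S|\le D$, fewer than $dL^2$ pairs of distinct records lie in a common list. Each pair collides under $\pi$ with probability $2^{-s}$. Thus $\pi$ is injective on all the lists with probability at least $1/2$, and all $L$ maps fail with probability at most $2^{-L}$. By (3), with probability tending to one, every such $S$ has a successful map. This proves (ii).

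*Size and depth.* An $\mathbb F_2$-linear map on $\nu$ bits has a circuit of size $\nu^{O(1)}$ and depth $O(\log\nu)$. The same is true of multiplication in $\mathbb F_{2^\nu}$, which is bilinear. A representation of this field can be found in time $\nu^{O(1)}$.

Each map $z\mapsto z^{2^i}$ is linear, and each power $z^e$ with $e<L$ is a product of at most $\nu$ such terms. Every monomial of the polynomial defining $h_I$ can therefore be computed in depth $O(\log^2\nu)$. Add the $L$ monomials in a balanced tree, using depth two for each XOR. Since $\nu=O(\log p)$, the circuit $C_{I,\sigma,\lambda}$ has size $\tilde O(L)$ and depth

$$2\log_2L+O(\log^2\nu)=(2+o(1))\log_2D.$$

The OR over $(\sigma',\sigma'')$ adds depth $2s=(4+o(1))\log_2D$. Each level of the tree thus contributes $(6+o(1))\log_2D$. Steps 4 and 5 together contribute $(3+o(1))\log_2D$. The total depth is at most $\kappa\log_2D$ for large $p$.

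The number of gates is $\tilde O(L\cdot2^{3s}\cdot L)=\tilde O(D^8)$, which is at most $D^9$ for large $p$. Each pool can be listed in time $\tilde O(p)$. ∎

### A.3 Proof of Proposition 1

Under a law in $\mathcal G$, the ratio $\mathrm{RSS}(S)/\mathrm{Cr}(S)$ is chi-squared with $r=n-m|S|\ge mD$ degrees of freedom. We use the bound $\mathrm P(|\chi_r^2/r-1|>t)\le2e^{-rt^2/8}$ with $t=1/15$. Since $\mathrm{Cr}(S)\le3$,

$$\mathrm P\Big(\max_{|S|\le D}|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|>1/5\Big)\le2(p+1)^De^{-mD/1800}\to0.$$

Outside this event, subspaces containing $S^*$ have criterion at most $1.2$, and all others have criterion at least $1.3$.

Finite precision does not affect this ordering. The eigenvalue condition and the standard Gaussian singular value bounds show that, with probability tending to one, all these design matrices have singular values between $p^{-O(1)}$ and $p^{O(1)}$. Hence $O(\log p)$ bits give every criterion to within $o(1)$. On $\mathcal A$, the corresponding ordering holds by definition.

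A random subspace has size at least $D/2$ with probability at least $1/2$. For $D\ge4d$, it therefore contains $S^*$ with probability at least $\frac12(D/(4p))^d$. A group contains such a subspace with probability at least $1-e^{-2}>3/4$.

By Hoeffding's inequality, more than half of the groups contain one with probability at least $1-e^{-B_1/8}$. Every signal then has $\hat\eta_j>1/2$. Since $\sum_j\hat\eta_j\le D$, fewer than $2D$ predictors have this property.

Finally, one least squares fit costs $\tilde O((mD)^3)$. One separation test is a linear program whose size is bounded by an absolute power of $D$. ∎

### A.4 Proof of Lemma 3

Put $M=pm$ and $\tau=p^{-d}$. Assumption 2 gives $m\le p^{d-1}$.

*The law $\tilde P$.* Unfold $F$ into a formula. By the depth bound, it has at most $m$ leaves and fewer than $m$ AND gates. Index its leaves by distinct $l\in\{1,\dots,m\}$, with pools $P_l$. For unused indices, set $P_l=\emptyset$ and $v_l=0$.

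Let $\xi$, $\epsilon$, $\zeta_g$ and $e_{jl}$ be independent standard normal variables. Assign values from the root downward:

- The root receives $\xi$.
- An OR gate passes its value to both children.
- An AND gate $g$ with value $v$ passes $v/2+M\zeta_g$ to one child and $v/2-M\zeta_g$ to the other.

Let $v_l$ be the value at leaf $l$. Define $\tilde P$ as the law of

$$x_{jl}=v_l\mathbf 1\{j\in P_l\}+\tau e_{jl},\qquad \tilde y=\xi+\epsilon.$$

The covariance of $x$ has smallest eigenvalue at least $\tau^2$. Also $\mathrm{Var}(v_l)\le1+4M^2/3$, so its trace is at most $3pmM^2\le p^{4d}$. This verifies condition 1 of Definition 1.

*The law $P$.* Suppose $F$ isolates $S^*$. Starting at the root, retain both children of each retained AND gate, and one child true on $S^*$ of each retained OR gate. The values at the retained leaves sum to $\xi$.

For each retained leaf $l$, choose one $j\in S^*\cap P_l$ and set $\beta_{jl}=1$. Set all other coefficients to zero. Then $\|\beta\|_2^2\le m$. Let $P$ be the law of $(x,y)$, where

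$$y=\beta^Tx+\epsilon=\xi+\tau\beta^Te+\epsilon.$$

We have $2\le\mathrm{Var}(y)\le3$, so condition 2 holds.

Conditionally on $(\xi,\zeta,e)$, the two responses are normal with variance one, and their means differ by $\tau\beta^Te$. The data processing inequality gives $\mathrm{KL}(P\,\|\,\tilde P)\le\tau^2m/2$.

*Subspaces that omit a signal.* Let $|S|\le D$ and $S\not\supseteq S^*$, so that $F(S)=0$. We choose numbers $\theta_g\in\{0,\pm1/(2M)\}$ such that substituting $\xi=1$ and $\zeta_g=\theta_g$ gives every node value $0$ or $1$, with value $1$ occurring only at nodes false on $S$.

The root is false and has value $1$. At an AND gate with value $0$, take $\theta_g=0$. An OR gate with value $1$ is false, so both its children are false. An AND gate with value $1$ has a false child; choose $\theta_g$ to send $1$ to that child and $0$ to the other. This completes the choice. In particular, every leaf whose pool meets $S$ receives $0$.

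Write any linear function of $x_S$ as

$$Z=c\,\xi+\sum_gc_g\zeta_g+(\text{a linear function of }e).$$

The substitution shows that $c+\sum_gc_g\theta_g=0$. By the Cauchy–Schwarz inequality, $c^2\le m\,\mathrm{Var}(Z)/(4M^2)$. Therefore

$$|\mathrm{Cov}(Z,y)|\le\Big(\frac{\sqrt m}{2M}+\tau\sqrt m\Big)\sqrt{\mathrm{Var}(Z)}\le\frac1p\sqrt{\mathrm{Var}(Z)},$$

where we used $\tau\sqrt m\le p^{-3/2}$.

By joint normality, we may take $Z=\mathrm E[y\mid x_S]$. This gives $\mathrm{Var}(\mathrm E[y\mid x_S])\le p^{-2}$ and $\mathrm{Cr}(S)\ge2-p^{-2}$. Thus $P\in\mathcal G_0$. ∎

### A.5 Proof of Theorem 1

Suppose an algorithm has property (i). Fix any $k$ and consider a $k$-CNF formula on $N$ variables, with duplicate clauses removed. Let $p$ be the least power of two for which $\nu\ge N$. By (1), $W=2^{(1+o(1))N}$. Add unused variables so that the formula has $\nu$ variables.

We use the isolation lemma of Valiant and Vazirani (1986). If $i$ is uniform on $\{0,\dots,\nu+1\}$, then $i$ independent uniform affine equations over $\mathbb F_2$ leave exactly one point of any given nonempty subset of $\mathbb F_2^\nu$ with probability $\Omega(1/\nu)$. Let $\varphi$ be the conjunction of the formula and these equations. It has size $\nu^{O(1)}$ and depth $O(\log\nu)$, so Lemma 2 applies.

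One trial consists of the following steps.

1. Draw $\varphi$ and construct $F$.
2. Run the screening algorithm on observations from $\tilde P$. Abort if it exceeds its time bound or returns too large a set.
3. Partition $\hat S$ into as few parts of size at most $\lfloor D/d\rfloor$ as possible. For every union of at most $d$ parts, compute the root list, aborting if any list exceeds $L$.
4. Accept if a listed string satisfies the original formula.

An unsatisfiable formula is never accepted. If the formula is satisfiable, then with probability $\Omega(1/\nu)$ the circuit $\varphi$ has a unique solution $z^*$ and the events of Lemmas 1 and 2 hold. Condition on such a choice. Then $F$ isolates $S^*=E(z^*)$.

Within time $2W$, at most $2W/(pm)$ observations can be drawn. By Lemma 3, their joint laws under $P$ and $\tilde P$ have divergence at most $Wp^{-2d-1}=o(1)$. By Pinsker's inequality, the two experiments differ by $o(1)$ in total variation.

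The rounded observations can be simulated digitally. Each coordinate has density at most $1/\tau$, and only polynomially many coordinates are used. Generating the underlying normal variables to a sufficiently large multiple of $\log p$ bits therefore reproduces all rounded coordinates with probability $1-o(1)$. The overhead is polylogarithmic.

It follows that $\hat S\supseteq S^*$ with probability at least $1/2-o(1)$. In that case some union in step 3 contains $S^*$, its root list contains $z^*$, and the trial accepts. Repeating $O(\nu)$ times decides satisfiability with bounded error.

It remains to bound the time. Assumption 2 implies $pD^{-3/d}\ge D$, so step 3 examines $O((p/D)^dD^{-3})$ unions. By Lemma 1 it costs $\tilde O(W/D)$. The total time is

$$\tilde O\big(pm+Wp^{-\delta}+W/D\big).$$

By Assumption 2, this is $O(2^{(1-\delta')N})$ for some $\delta'>0$ depending only on $d$, $\gamma$ and $\delta$. The clause width $k$ affects only factors polynomial in $N$. This contradicts Assumption 1.

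For (ii), replace step 2 by independent runs on fresh observations. Charge each run at least $pm$ steps, and stop after a total of $2Wp^{-\delta}$ steps. Under $P$, at least $\lfloor2/\rho\rfloor\ge1/\rho$ runs finish. With probability at least $1-e^{-1}$, one of them returns a set of size at most $D$ containing $S^*$. Decode each output of size at most $D$ directly by Lemma 1, at a cost $\tilde O(D^3)\le pm$ per run. The same comparison of laws and the same time bound give a contradiction. ∎

### A.6 Proof of Lemma 4

Predictors take the levels $0$ and $1$, and two further levels $g^+$ and $g^-$ for each gate $g$. Setting a block to a level means setting all its predictors to that level. Unspecified predictors are set to $0$.

Let $t(g)=4$ if $g$ is an input gate whose pool meets block 3, and let $t(g)=3$ otherwise. Write $g_1,g_2$ for the inputs of a non-input gate, and $o$ for the output gate. The table has the following rows.

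| Indexed by | Predictor values | Label |
|---|---|---|
| Gate $g$ and $t\in\{1,2\}$ | Block $t(g)$ at $g^-$; block $t$ at $g^+$ | $-1$ |
| OR gate $g$ | Block 3 at $g^-$; block 1 at $g_1^+$; block 2 at $g_2^+$ | $+1$ |
| AND gate $g$ and $i\in\{1,2\}$ | Block 3 at $g^-$; block 1 at $g_i^+$ | $+1$ |
| Input gate $g$ with pool $P$ | Block $t(g)$ at $g^-$; predictors in $P$ at $1$ | $+1$ |
| One row | All predictors at $0$ | $-1$ |
| One row | Block 1 at $o^+$ | $+1$ |

Each pool lies within one block, so these prescriptions never conflict. There are at most $4D^9+2\le D^{10}$ rows.

*A separating subspace is accepted by $F$.* Suppose $(f_j)_{j\in S}$ separates, and put

$$V_t(v)=\sum_{j\in S\cap\text{block }t}\big(f_j(v)-f_j(0)\big).$$

Compare each positive row for $g$ with its two negative rows. For $t=1,2$, we obtain

$$V_t(g^+)<\begin{cases}V_1(g_1^+)+V_2(g_2^+),&g\text{ an OR gate},\\ \min\{V_1(g_1^+),V_1(g_2^+)\},&g\text{ an AND gate},\\ \sum_{j\in S\cap P}\big(f_j(1)-f_j(0)\big),&g\text{ an input gate}.\end{cases}$$

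By induction from the inputs, every gate false on $S$ has $V_1(g^+)<0$ and $V_2(g^+)<0$. The last two rows give $V_1(o^+)>0$. Hence $F(S)=1$. If $|S|\le D$, isolation implies $S\supseteq S^*$.

*The signal set separates.* For $\theta\ge0$, define numbers $\alpha_g$ recursively by

$$\alpha_g+\theta=\begin{cases}\alpha_{g_1}+\alpha_{g_2},&g\text{ an OR gate},\\ \min\{\alpha_{g_1},\alpha_{g_2}\},&g\text{ an AND gate},\\ |S^*\cap P|,&g\text{ an input gate}.\end{cases}$$

At $\theta=0$, all these numbers are nonnegative, and those of gates true on $S^*$ are at least one. By continuity, we can choose $\theta>0$ with $\alpha_o>\theta$.

For each $j\in S^*$, set $f_j(0)=0$, $f_j(1)=1$ and $f_j(g^\pm)=\pm\alpha_g$. Then subtract the constant $\theta/2$ from one of these functions. Since $S^*$ has one predictor in each block, every negative row has score $-\theta/2$ and every positive row has score at least $\theta/2$. Thus $S^*$ separates, and so does every superset. ∎

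### A.7 Proof of Theorem 2

Repeat the proof of Theorem 1(i), giving the algorithm the table of Lemma 4 in step 2. No comparison of laws is needed. Whenever $F$ isolates $E(z^*)$, the table is in $\mathcal A$, and a successful screening output reveals $z^*$ in step 3.

The condition $(1-\gamma)(d-1)>10\gamma$ ensures that $pD^{-3/d}\ge D$ and that $pD^{10}$ is polynomially smaller than $W$. The total time is therefore

$$\tilde O\big(pD^{10}+Wp^{-\delta}+W/D\big)=O\big(2^{(1-\delta')N}\big)$$

for some $\delta'>0$ independent of $k$. This contradicts Assumption 1. ∎
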